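\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\err}{\mathsf{err}_{\ell_p^p}}
\newcommand{\gp}{\gamma_{(p)}}

\title[A short proof of the optimality of the matrix mechanism]
{A Short Proof of the Optimality of the Matrix Mechanism on the $\ell_p^p$-metric}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Liu, Upadhyay and Zou (ICLR 2025) showed that, in the high privacy regime, every
$(\eps,\delta)$-differentially private mechanism for a query matrix $A$ has
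$\ell_p^p$-error $\Omega(\gp(A)/\eps)$, where $\gp$ is a factorization norm.
Earlier proofs first convert the mechanism into one with data-independent noise,
and then study the covariance of that noise in every direction. We give a
self-contained proof of about one page that needs neither step. We run the
mechanism on a random vertex of a hypercube, and a cancellation along the edges
exhibits a factorization of $A$. The proof gives the full theorem with the explicit
constant $1/16$. It also gives a bound for every $\eps>0$ and $\delta<1$, even on
binary inputs.
\end{abstract}

\maketitle

\section{Introduction}

How much error does privacy force on the answers to a given set of linear queries?
We consider a dataset $x\in\R^n$ and $m$ queries, given by the rows of a matrix
$A\in\R^{m\times n}$. The task is to approximate $Ax$ under differential privacy
(DP)~\cite{DMNS06}. Two datasets are \emph{neighbors} when their $\ell_1$ distance
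is at most one.

\begin{definition}
A randomized mechanism $\M:\R^n\to\R^m$ is \emph{$(\eps,\delta)$-DP} if
$\Pr[\M(x)\in S]\le e^{\eps}\Pr[\M(x')\in S]+\delta$ for all neighbors $x,x'$ and
all measurable $S\subseteq\R^m$.
\end{definition}

Following Liu, Upadhyay and Zou~\cite{LUZ}, for $p\in[2,\infty)$ we measure
accuracy by
\[
\err(\M,A):=\sup_{x\in\R^n}\bigl(\E\|\M(x)-Ax\|_p^p\bigr)^{1/p}.
\]
The \emph{matrix mechanism}~\cite{LMHMR15} picks a factorization $A=LR$ and
releases $L(Rx+z)$, where $z$ is Gaussian. The message of~\cite{LUZ} is that no
private mechanism does much better.

\begin{theorem}[Informal statement of Theorems~\ref{thm:main} and~\ref{thm:upper}]
\label{thm:informal}
For $0<\delta\le\eps<\frac12$, the $\ell_p^p$-error of the best
$(\eps,\delta)$-DP matrix mechanism is within a factor
$O(\sqrt{p\log(1/\delta)})$ of that of any $(\eps,\delta)$-DP mechanism.
\end{theorem}

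The upper bound is a Gaussian moment calculation. The substance is the lower bound,
which is the main theorem of~\cite{LUZ}. Its proof there follows the route that
Edmonds, Nikolov and Ullman~\cite{ENU20} introduced for $p=2$:
\begin{enumerate}
\item Replace $\M$ by a private mechanism $Ax+z$ whose noise $z$ is independent of
$x$, using a reduction of Bhaskara et al.~\cite[Theorem~4.3]{BDKT12}.
\item Bound the variance of $\theta^\top z$ from below in every direction $\theta$,
using group privacy and a one-dimensional lemma of Kasiviswanathan et
al.~\cite{KRSU10}.
\item Deduce that a multiple of the covariance ellipsoid of $z$ covers the
sensitivity polytope of $A$, and turn this covering into a
factorization~\cite{ENU20,NT24}.
\end{enumerate}
The simplest version we know is that of Nikolov and Tang~\cite[Section~4]{NT26},
written for online queries. It has an easier analysis of step~(1) and keeps all
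three steps. We replace them by a total variation estimate and a single identity,
which applies directly to biased and data-dependent mechanisms.

\subsection{Our Contributions}

Write $L_i$ for the $i$-th row of $L$, and $\|R\|_{1\to2}$ for the largest
Euclidean norm of a column of $R$. The relevant factorization norm~\cite{NT24} is
\[
\gp(A):=\min_{LR=A}\sqrt{\mathsf{tr}_{p/2}(LL^\top)}\;\|R\|_{1\to2},
\qquad\text{where}\quad
\sqrt{\mathsf{tr}_{p/2}(LL^\top)}=\Bigl(\sum_{i=1}^m\|L_i\|_2^p\Bigr)^{1/p}.
\]
Our contribution is a new proof of the following statement. It
is~\cite[Theorem~4]{LUZ}, with $16$ in place of an unspecified constant.

\begin{theorem}[Lower bound for $(\eps,\delta)$-DP]\label{thm:main}
Let $\eps\in(0,\frac12)$, $\delta\in[0,1]$, $p\in[2,\infty)$ and
$A\in\R^{m\times n}$. Every $(\eps,\delta)$-DP mechanism $\M:\R^n\to\R^m$ satisfies
\[
\err(\M,A)\ge\frac{(1-\tilde\delta)\,\gp(A)}{16\,\eps},
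\qquad\text{where}\quad
\tilde\delta=\frac{2e^{2\eps}(e^{1/2}-1)}{e^{\eps}-1}\,\delta .
\]
If $\delta\le\eps$, the factor $1-\tilde\delta$ may be omitted.
\end{theorem}

We obtain it by choosing the side length $k$ in an average-case bound.

\begin{theorem}[Lower bound on a hypercube]\label{thm:cube}
Let $\eps>0$, $\delta\in[0,1]$, $p\in[2,\infty)$ and $A\in\R^{m\times n}$, and let
$\M$ be $(\eps,\delta)$-DP. Put $\eta:=\frac{e^\eps-1+2\delta}{e^\eps+1}$, and let
$k\ge1$ be an integer with $k\eta<1$. If $X$ is uniform on $\{0,k\}^n$, then
\[
\bigl(\E\|\M(X)-AX\|_p^p\bigr)^{1/p}\ge\frac k2\sqrt{1-k\eta}\;\gp(A).
\]
\end{theorem}

The choice $k=1$ is allowed for every $\eps>0$ and $\delta<1$, and gives
\begin{equation}\label{eq:binary}
\max_{x\in\{0,1\}^n}\bigl(\E\|\M(x)-Ax\|_p^p\bigr)^{1/p}
\ge\sqrt{\frac{1-\delta}{2(e^\eps+1)}}\;\gp(A).
\end{equation}
In~\cite[Theorem~7]{LUZ}, large $\eps$ is handled by a separate $\chi^2$ argument,
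in which the admissible $\delta$ depends on the minimum width of the sensitivity
polytope. Here that bound and its applications come from the same proof, with a
range of $\delta$ that does not depend on $A$. Let $\|A\|_1$ denote the sum of the
singular values of $A$.

\begin{corollary}\label{cor:apps}
Let $\eps>0$, $0\le\delta\le\min\{\eps,1\}$, $p\in[2,\infty)$ and
$c:=\frac{1-\delta}{8(e^{3\eps}-1)}$. Every $(\eps,\delta)$-DP mechanism satisfies
\[
\err(\M,A)\ge c\,\gp(A)\ge c\,m^{1/p-1/2}\|A\|_1/\sqrt n .
\]
In particular, the error is at least $\frac c\pi\,n^{1/p}\ln n$ for the $n$ prefix
sums, and at least $c\binom dw^{1/2+1/p}$ for the $w$-way parity queries on
$\{\pm1\}^d$.
\end{corollary}

\noindent\textit{Organization of the proof.}
Sections~\ref{sec:cube} and~\ref{sec:main} contain the entire proof of
Theorem~\ref{thm:main} and use no result from the privacy literature.
Section~\ref{sec:apps} proves Corollary~\ref{cor:apps}.
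Appendix~\ref{app:compare} compares techniques and credits the ideas we borrow.
Appendix~\ref{app:upper} records the upper bound.

\section{Lower Bound for \texorpdfstring{$(\eps,\delta)$}{approximate}-DP and its Consequences}

\subsection{Lower bound on a hypercube}\label{sec:cube}

Fix the data of Theorem~\ref{thm:cube}. Let $Y:=\M(X)$ be the output and
$Z:=AX-Y$ the error. We may assume $\E\|Z\|_p^p<\infty$. The plan is to write
$A_{ij}$ as the $L^2$ inner product of $Z_i$ with a small random variable indexed
by $j$.

For a vertex $x\in\{0,k\}^n$, let $x^j$ be the vertex that differs from $x$ only in
coordinate $j$. Let $s_j(x):=2x_j/k-1\in\{\pm1\}$, so that
\begin{equation}\label{eq:flip}
s_j(x^j)=-s_j(x)\qquad\text{and}\qquad s_j(x)\,(x-x^j)=k\,e_j .
\end{equation}
Let $\mu$ be the sum of the laws of $\M(x)$ over the $2^n$ vertices, and let $f_x$
be the density of $\M(x)$ with respect to $\mu$. The \emph{overlap} along an edge is
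\[
g_j(x,y):=\min\{f_x(y),f_{x^j}(y)\}=g_j(x^j,y).
\]
Privacy enters only through the following standard estimate.

\begin{lemma}\label{lem:overlap}
For every vertex $x$ and every $j$, we have $\int g_j(x,y)\,d\mu(y)\ge1-k\eta$.
\end{lemma}

\begin{proof}
Let $P,Q$ be the output laws on two neighbors, let $S$ be an event, and put
$\Delta=P(S)-Q(S)$. Adding $P(S)\le e^\eps Q(S)+\delta$ and
$Q(S^c)\le e^\eps P(S^c)+\delta$ gives $1+\Delta\le e^\eps(1-\Delta)+2\delta$, that
is, $\Delta\le\eta$. The vertices $x$ and $x^j$ are joined by $k$ unit steps. So,
taking $S=\{f_x>f_{x^j}\}$,
\[
1-\int g_j(x,y)\,d\mu(y)=\Pr[\M(x)\in S]-\Pr[\M(x^j)\in S]\le k\eta. \qedhere
\]
\end{proof}

Since $f_X(Y)>0$ almost surely, we can define
\[
r_j:=s_j(X)\,\frac{g_j(X,Y)}{f_X(Y)}\in[-1,1].
\]
The pair $(X,Y)$ has density $2^{-n}f_x(y)$, and $g_j(x,y)=0$ wherever $f_x(y)=0$.
Hence Lemma~\ref{lem:overlap} gives
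\begin{equation}\label{eq:omega}
\omega_j:=\E|r_j|=2^{-n}\sum_x\int g_j(x,y)\,d\mu(y)\ge1-k\eta>0 .
\end{equation}
The key fact is that correlating the error with $r_j$ returns an exact multiple of
the $j$-th column of $A$.

\begin{lemma}\label{lem:identity}
For every $j$, we have $2\,\E[r_jZ]=k\,\omega_j\,Ae_j$.
\end{lemma}

\begin{proof}
Write out the expectation, which converges absolutely because $|r_j|\le1$. Then
substitute $x^j$ for $x$ in the sum. This permutes the vertices, preserves $g_j$
and negates $s_j$, so
\begin{align*}
\E[r_jZ]&=2^{-n}\sum_x\int s_j(x)\,(Ax-y)\,g_j(x,y)\,d\mu(y)\\
        &=2^{-n}\sum_x\int s_j(x)\,(y-Ax^j)\,g_j(x,y)\,d\mu(y).
\end{align*}
Add the two lines. The output $y$ cancels, and $s_j(x)(Ax-Ax^j)=kAe_j$
by~\eqref{eq:flip}. The remaining factor is $\omega_j$ by~\eqref{eq:omega}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cube}]
Put $\rho_j:=2r_j/(k\omega_j)$. Lemma~\ref{lem:identity} says that
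\[
A_{ij}=\E[Z_i\,\rho_j]\qquad\text{for all }i,j.
\]
Choose an orthonormal basis of the span of $Z_1,\dots,Z_m,\rho_1,\dots,\rho_n$ in
$L^2$. Let the $i$-th row of $L$ list the coordinates of $Z_i$, and let the $j$-th
column of $R$ list those of $\rho_j$. Then $A=LR$. By Jensen's inequality,
\[
\sum_i\|L_i\|_2^p=\sum_i(\E Z_i^2)^{p/2}\le\E\|Z\|_p^p .
\]
By $r_j^2\le|r_j|$ and~\eqref{eq:omega},
\[
\|Re_j\|_2^2=\E\rho_j^2\le\frac4{k^2\omega_j}\le\frac4{k^2(1-k\eta)} .
\]
Therefore $\gp(A)\le(\E\|Z\|_p^p)^{1/p}\cdot\frac{2}{k\sqrt{1-k\eta}}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:main}

Suppose first that $\delta\le\eps$. Then
$\eta\le\tanh(\eps/2)+\delta\le\frac32\eps$. Take
$k=\lfloor\frac1{2\eps}\rfloor\ge1$, so that $k\ge\frac1{4\eps}$ and
$k\eta\le\frac34$. A supremum is at least an average, so Theorem~\ref{thm:cube}
gives
\[
\err(\M,A)\ge\frac k4\,\gp(A)\ge\frac{\gp(A)}{16\,\eps}.
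\]
If instead $\delta>\eps$, then $e^\eps-1\le\eps e^\eps$ and $2(e^{1/2}-1)\ge1$ give
$\tilde\delta\ge\delta/\eps>1$, and the claimed lower bound is at most zero. \qed

\subsection{Applications: Proof of Corollary~\ref{cor:apps}}\label{sec:apps}

We may assume $\delta<1$. For $\eps<\frac12$, the first inequality follows from
Theorem~\ref{thm:main}, since $8(e^{3\eps}-1)\ge16\eps$. For $\eps\ge\frac12$, it
follows from~\eqref{eq:binary}, since
$\sqrt{2(e^\eps+1)}\le2e^{\eps/2}\le8(e^{3\eps}-1)$.

The second inequality is~\cite[Lemma~16]{LUZ}, which extends the case $p=2$
of~\cite{LM13,HUU23}. It can be checked directly: if $A=LR$, then the
Cauchy--Schwarz and H\"older inequalities give
\[
\|A\|_1\le\|L\|_F\|R\|_F
\le m^{1/2-1/p}\Bigl(\sum_i\|L_i\|_2^p\Bigr)^{1/p}\cdot\sqrt n\,\|R\|_{1\to2}.
\]

The prefix sum matrix is the $n\times n$ lower triangular matrix of ones. Its
singular values are well known (see, e.g., \cite{HUU23}) to be
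\[
\frac1{2\sin\frac{(2i-1)\pi}{4n+2}}\ge\frac{n}{\pi i},\qquad i=1,\dots,n,
\]
so $\|A\|_1\ge\frac n\pi\ln n$. The parity matrix has $m=\binom dw$ orthogonal rows
in $\{\pm1\}^n$ with $n=2^d$, so $\|A\|_1=m\sqrt n$. \qed

\section{Discussion and Limitations}

The proof evaluates $\M$ only at points of $\{0,1,\dots,k\}^n$.
Theorem~\ref{thm:main} therefore holds for mechanisms defined only on histograms of
at most $n/(2\eps)$ records, with privacy under adding or removing a record.
Likewise, \eqref{eq:binary} holds for mechanisms defined only on $\{0,1\}^n$. The
hard input distribution is the same for all $A$ and $p$.

Because we use privacy only through total variation distance, we cannot distinguish
$\delta=0$ from $\delta=\eps$. We do not close the gap of order
$\sqrt{p\log(1/\delta)}$ in Theorem~\ref{thm:informal}. For the expected
$\ell_\infty$-error of prefix sums, Bairaktari, Dahl and Larsen~\cite{BDL26} prove
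lower bounds that exceed the factorization norm, by arguments specific to that
workload.

\appendix

\section{High-Level Overview and Comparison of Techniques}\label{app:compare}

\subsection{Why no reduction is needed}
The reduction of~\cite{BDKT12} uses the error of $\M$ on a random dataset as
additive noise. For the new mechanism to be private, the law of that dataset should
be nearly invariant under \emph{translations}. No probability distribution is
exactly invariant, so the defect has to be controlled. We need invariance only
under the \emph{reflections} $x\mapsto x^j$, and the uniform distribution on a cube
has this property exactly. Our $Z$ is in general not valid private noise, and $r_j$
depends on the secret input $X$. Neither fact matters, since a factorization only
asks for vectors with the right inner products.

Two elementary parts of the earlier route remain: a form of group privacy
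(Lemma~\ref{lem:overlap}) and the final use of Jensen's inequality. The auxiliary
mechanism and its privacy analysis, the one-dimensional variance lemma, and the
covering argument are no longer used.

\subsection{Comparison of techniques}
The idea that the second moments of the error yield a factorization is due to
Edmonds, Nikolov and Ullman~\cite{ENU20}. Our left factor satisfies
$LL^\top=\E[ZZ^\top]$ and plays the role of theirs. Random datasets and the mean
squared error matrix were used against general mechanisms for marginal queries
in~\cite{KRSU10}. Binary inputs also underlie the discrepancy lower bounds
of~\cite{MN12}.

Pairing the vertices of a cube and integrating the minimum of two densities is the
method of Assouad's lemma~\cite{A83}; see~\cite{ASZ21} for a private version. That
lemma requires a loss that dominates a sum of one term per coordinate of the cube,
and a general matrix $A$ mixes the coordinates. We apply the pairing to the
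\emph{signed error vector} instead of the loss. This produces an equality, and $A$
passes through it by linearity.

Correlating the error with a likelihood ratio is the idea behind the
Hammersley--Chapman--Robbins bound, which is used in~\cite{NT24} and
in~\cite[Section~2.1]{LUZ}. When $\delta>0$ that ratio need not be square
integrable, and those proofs modify one of the two distributions and track the
change in its mean. Our $|r_j|$ is the likelihood ratio truncated at one. The
truncation makes the weight $g_j$ symmetric along each edge, so it causes no error
term. We have not seen Lemma~\ref{lem:identity} used to factor a query matrix
before.

\section{Proof of the Upper Bound}\label{app:upper}

We include this standard calculation, as in~\cite{NT24,LUZ}, to complete
Theorem~\ref{thm:informal}. Let $G$ be a standard Gaussian and
$c_p:=(\E|G|^p)^{1/p}=\Theta(\sqrt p)$.

\begin{theorem}\label{thm:upper}
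For $\eps,\delta\in(0,1)$, $p\in[2,\infty)$ and $A\in\R^{m\times n}$, there is an
$(\eps,\delta)$-DP matrix mechanism $\M$ with
\[
\err(\M,A)=\frac{2c_p\sqrt{\ln(1.25/\delta)}}{\eps}\,\gp(A).
\]
\end{theorem}

\begin{proof}
By~\cite[Theorem~A.1]{DR14}, for $\eps\in(0,1)$, adding $\mathcal N(0,\sigma^2I)$
to a function of $\ell_2$-sensitivity $D$ is $(\eps,\delta)$-DP if
$\sigma\ge bD/\eps$ for some $b>\sqrt{2\ln(1.25/\delta)}$. Take a factorization
$A=LR$ attaining $\gp(A)$. The map $x\mapsto Rx$ has sensitivity $\|R\|_{1\to2}$,
so we let $z\sim\mathcal N(0,\sigma^2I)$ with
$\sigma=2\sqrt{\ln(1.25/\delta)}\,\|R\|_{1\to2}/\eps$. Then $\M(x)=L(Rx+z)$ is
private by post-processing. Its $i$-th error coordinate is distributed as
$\sigma\|L_i\|_2\,G$, and hence
$\E\|\M(x)-Ax\|_p^p=(c_p\sigma)^p\sum_i\|L_i\|_2^p$.
\end{proof}

The upper bound in~\cite[Theorem~41]{LUZ} is written with $\min\{p,\log(2m)\}$ in
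place of $p$. The last formula is an equality for every $\sigma$, so for this error
metric that replacement is valid only when $p=O(\log(2m))$. This does not affect
the lower bound.

\end{document}
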